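\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Exact Complementarity from Inexact Projections in Stochastic Nonconvex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient methods with inexact projections certify approximate first-order optimality at a nearby exact projection, which they never compute. We ask what it costs to output a point that carries this certificate itself: an exactly feasible point, with multipliers supported on exactly active constraints and squared KKT residual $\cO(\epsilon)$. For $m$ convex polynomial constraints of degree $p$ with a Slater point, we show that the output of an inexact method can be rounded to such a point with $\cO((\epsilon^{-1}\log m)^p)$ constraint evaluations, plus a term that is polylogarithmic in the dimension. No nondegeneracy condition or Hoffman constant is involved. We prove a matching lower bound for all randomized algorithms, and we give a deterministic procedure whose cost is independent of the dimension. For $p\ge2$, the bound is also the optimal constraint complexity of the whole stochastic nonconvex problem.
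\end{abstract}

\section{INTRODUCTION}
In power dispatch, traffic assignment and resource allocation, Lagrange multipliers are used as prices, and only a resource that is exhausted should have a positive price. At large scale, however, projections onto the feasible set are computed only approximately, and an approximate projection does not tell which resources are exhausted.

We study the problem
\begin{align}\label{p0}
\min_{x\in\R^n}\ f(x)\triangleq\E[F(x,\zeta)]\quad\mbox{s.t.}\quad\phi_i(x)\le0,\quad i=1,\dots,m,
\end{align}
where $m\ge2$, $f$ is smooth and possibly nonconvex, and each $\phi_i$ is deterministic, smooth and convex. A simple set, such as a ball, is included through its defining inequalities. Let $\Theta$ be the feasible set and $N_\Theta$ its normal cone. Under Slater's condition, the first-order residual at $x\in\Theta$ is
\begin{align}\label{res}
R(x)\triangleq\operatorname{dist}\big(0,\nabla f(x)+N_\Theta(x)\big)=\min\Big\{\Big\|\nabla f(x)+\sum_iy_i\nabla\phi_i(x)\Big\|:\ y\ge0,\ y_i\phi_i(x)=0\ \forall i\Big\}.
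\end{align}
We set $R=+\infty$ outside $\Theta$.

The IPAG method of Boroun and Jalilzadeh \cite{BJ} projects inexactly and restores feasibility by moving toward a Slater point. With $\cO(\epsilon^{-2})$ samples and $\cO(\epsilon^{-2})$ constraint gradients, it returns a feasible $z$ whose projected-gradient step has mean square length $\cO(\epsilon)$. Their Corollary 2 justifies this measure by a first-order condition at the \emph{exact} projection of $z-\lambda\nabla f(z)$. That condition need not hold at any computed point, however accurate the projections are. For example, when $t$ is minimized subject to $\pm v-t\le0$, we have $R\ge1/\sqrt2$ everywhere except at the vertex. This leads to our question: \emph{without exact projections, how many constraint evaluations are needed to output a point with $R^2\le\epsilon$?}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, $\B(r)=\{x:\|x\|\le r\}$, and $\Pi_\Theta$ is the projection onto $\Theta$. We write $[a]_+=\max\{a,0\}$ and $\prox_{tH}(a)=\arg\min_u\{H(u)+\frac1{2t}\|u-a\|^2\}$. The symbol $\cO$ hides only $p$ and the constants of Assumption \ref{a1}.

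\subsection{Related Works}
Complexity bounds for \eqref{p0} typically allow a tolerance in complementarity, or certify a point near the output \cite{BDL,LMX}. The recent method of \cite{DKNM} uses a single exact projection, and its guarantees also concern the projected-gradient step or a nearby point. Finite identification of active constraints relies on exact projections or proximal steps, and on nondegeneracy \cite{BM,NSH}. Crossover methods for linear programming start from an optimal primal-dual pair and use the full constraint matrix \cite{Meg,LL}.

For convex Lipschitz functions, one can get close to a point with a small subgradient \cite{DD}. Kornowski and Shamir \cite{KS} proved that no finite number of subgradient queries suffices to reach such a point, even in one dimension. For a maximum of affine functions accessed by matrix-vector products, near-optimal rates are known for the function value \cite{KOS}, but these do not control the subgradient at the output. We know of no earlier bound for \eqref{res}, without exact projections or nondegeneracy, that is polylogarithmic in both $m$ and $n$.

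Several of our tools are borrowed. We use smoothing \cite{Nes}, geometrically increasing regularization as in \cite{AZ,DD}, hyperbolic cosine balancing \cite{Spe}, and the feasibility restoration of \cite{BJ}. Random projections have been used to approximate linear programs \cite{VPL} and to generate search directions \cite{NPT}. Our use of them rests on the fact that the convex hull of few vectors has small sections of low codimension \cite{CP}. Our lower bound is a polynomial counterpart of lower bounds for linear systems \cite{Rab,DEM}.

\subsection{Contributions}
Suppose that the constraints are polynomials of degree $p$. We prove the following.
\begin{itemize}
\item[(i)] An approximately stationary point can be rounded to a point with $\E[R^2]=\cO(\epsilon)$ by $\cO((\epsilon^{-1}\log m)^p+\epsilon^{-1/2}\sqrt{\log m}\log^3(n/\epsilon))$ constraint queries (Theorem \ref{round}). Only one convex problem is solved exactly, and it has $\cO(\epsilon^{-1}\log m)$ variables.
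\item[(ii)] A deterministic procedure does the same with $\cO((\epsilon^{-1}\log m)^{3p/2})$ queries, for every $n$.
\item[(iii)] For $m\ge\epsilon^{-2}$, every randomized algorithm needs $\Omega((\epsilon^{-1}\log m)^p)$ queries, even for a known linear objective and an arbitrarily accurate starting point (Theorem \ref{lower}).
\end{itemize}
In particular, for convex quadratic constraints, the class tested in \cite{BJ}, the optimal number of constraint queries for the whole problem is of order $\epsilon^{-2}\log^2m$ (Corollary \ref{tight}).

Section \ref{conv} treats a maximum of convex functions, and Section \ref{con} applies the result to \eqref{p0}. Section \ref{low} proves the lower bound.

\subsection{Assumptions and Definitions}
\begin{definition}
A \emph{constraint query} at $(x,y)\in\R^n\times\R^m$ returns $(\phi_i(x))_{i\le m}$ and $\sum_iy_i\nabla\phi_i(x)$. Computation between queries is exact and is not counted.
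\end{definition}
This is the information used in one iteration of a primal-dual method. We need two known facts. The first is the matrix deviation inequality.

\begin{lemma}[\cite{LMPV}]\label{dev}
Let $S\in\R^{n\times k}$ have independent entries uniform on $\{\pm k^{-1/2}\}$. Let $K\subset\B(1)$ have Gaussian width $w(K)$, and put $\omega=\sup_{v\in K}\big|\|S^Tv\|-\|v\|\big|$. For all $\theta\ge0$, we have $\omega\le C(w(K)+\theta)/\sqrt k$ with probability at least $1-2e^{-\theta^2}$, where $C$ is absolute.
\end{lemma}
If $K$ is the convex hull of $m+1$ points, then $w(K)\le\sqrt{2\log(m+1)}$. Hence $\E[\omega^2]\le C_0\log(m+1)/k$ for an absolute constant $C_0$.

\begin{lemma}[cf.\ \cite{Spe}]\label{signs}
Vectors $c_0,c_1,\ldots\in\R^{m'}$ arrive one at a time, possibly depending on earlier choices, and $\sum_jc_{j,i}^2\le1$ for each $i$. Signs $\theta_j\in\{\pm1\}$ can be chosen on arrival so that $\|\sum_{j<l}\theta_jc_j\|_\infty\le b\triangleq\sqrt{2\log(2m')}$ for all $l$.
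\end{lemma}
\begin{proof}
Let $\Psi_l=\sum_i\cosh(b\sum_{j<l}\theta_jc_{j,i})\exp(-\frac{b^2}2\sum_{j<l}c_{j,i}^2)$. Since $\cosh x\le e^{x^2/2}$, the mean of $\Psi_{l+1}$ over $\theta_l=\pm1$ is at most $\Psi_l$. Choosing the better sign keeps $\Psi_l\le m'$. Every coordinate $x$ of a partial sum then satisfies $\frac12e^{b|x|-b^2/2}\le m'$, that is, $|x|\le b$.
\end{proof}

\begin{assumption}\label{a1}
The following hold with known positive constants.
\begin{itemize}
\item[(i)] A point $x^\circ$ with $\phi_i(x^\circ)\le-s$ for all $i$ is given, and $\Theta\subset x^\circ+\B(D)$.
\item[(ii)] On $x^\circ+\B(4D)$, each $\phi_i$ is convex, $\|\nabla\phi_i\|\le M$, and $\nabla\phi_i$ is $\beta$-Lipschitz.
\item[(iii)] On $\Theta$, $\|\nabla f\|\le G$ and $\nabla f$ is $L$-Lipschitz.
\item[(iv)] At each point of $\Theta$ one can draw independent unbiased samples of $\nabla f$ with variance at most $\tau^2$.
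\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
Each $\phi_i$ is either given explicitly or is an unknown polynomial of degree at most $p$, where $p\ge1$.
\end{assumption}
Corollary \ref{tight} shows that Assumption \ref{a2} cannot simply be dropped.

\begin{remark}\label{slice}
We call the restriction of all the constraints to an affine subspace $\{a+Sw:w\in\R^k\}$ a \emph{slice}. By interpolation, it is determined by $\binom{k+p}p$ queries, at the nonnegative integer vectors $w$ with $\sum_jw_j\le p$. These queries are reused when a column is appended to $S$.
\end{remark}

\section{CONVERGENCE ANALYSIS}\label{conv}
Let $\psi_0,\dots,\psi_m$ be convex on $\B(3)$, with $\|\nabla\psi_i\|\le1$ and $1$-Lipschitz gradients there. Suppose that they satisfy Assumption \ref{a2} and are accessed by constraint queries. Define
\[
H=\max_i\psi_i\ \mbox{ on }\B(3),\qquad H=+\infty\ \mbox{ elsewhere},\qquad\chi\triangleq\|\prox_H(0)\|.
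\]
For $\|u\|<3$, the set $\partial H(u)$ is the convex hull of the gradients of the pieces that attain the maximum. If $\chi$ is small, then the origin is near a point with a small subgradient. Our goal is to compute such a point.

Algorithm \ref{alg1} first comes very close to one. It then minimizes exactly over a random slice, which produces a true subgradient $g$ with $S^Tg$ small. Since $g$ lies near the convex hull of $m+1$ fixed vectors, $g$ itself must be small.

\begin{algorithm}[htbp]
\caption{Rounding on a random slice}\label{alg1}
{\bf input:} $\eta\in(0,1/4]$, integers $J,k$, a stepsize $t$, and the inner algorithm $\mathcal M$ of Lemma \ref{inner};\\
(1) set $a_0=0$; for $j=0,\dots,J-1$, compute $a_{j+1}\approx\prox_{2^{-j}H}(a_j)$ by $\mathcal M$ with $\nu=\eta/(2J)$; set $a=a_J$;\\
(2) draw $S\in\R^{n\times k}$ as in Lemma \ref{dev} and query the slice $a+S\R^k$;\\
(3) compute $w=\arg\min_{w'\in\R^k}\{H(a+Sw')+\frac1{2t}\|w'\|^2\}$;\\
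{\bf Output:} $u=a+Sw$.
\end{algorithm}

If $g\in\partial H(\hat a)$, then $\hat a=\prox_{tH}(\hat a+tg)$. Both $\prox_{tH}$ and $I-\prox_{tH}$ are nonexpansive, so for every $a$,
\begin{align}\label{basic}
\|a-\prox_{tH}(a)\|\le t\|g\|+\|a-\hat a\|.
\end{align}
The same holds for any closed proper convex function.

\begin{lemma}\label{inner}
Let $t\in(0,1]$, $\nu\in(0,1/4]$ and $\|a\|+t<3$. Then $\prox_{tH}(a)\in a+\B(t)$. A deterministic algorithm $\mathcal M$ finds a point of this ball within distance $t\nu$ of $\prox_{tH}(a)$, using $\cO(\nu^{-1}\sqrt{\log m}\log(1/\nu))$ queries.
\end{lemma}
\begin{proof}
The first claim is \eqref{basic} with $\hat a=a$. Put $\mu=t\nu^2/(4\log(m+1))$ and $H_\mu=\mu\log\sum_ie^{\psi_i/\mu}$. On the ball, $H\le H_\mu\le H+t\nu^2/4$. The gradient of $H_\mu$ is $(1+1/\mu)$-Lipschitz and costs two queries. Minimizing $H_\mu+\frac1{2t}\|\cdot-a\|^2$ over the ball is therefore a problem with condition number $\cO(\nu^{-2}\log m)$ and initial gap at most $t$. The accelerated method of \cite{Nes}, with restarts, reduces the gap to $t\nu^2/4$ within the stated number of queries. The gap in the unsmoothed problem is then at most $t\nu^2/2$, and $1/t$-strong convexity gives the distance bound.
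\end{proof}

\begin{lemma}\label{approach}
Step (1) uses $\cO(\eta^{-1}\sqrt{\log m}\,J^2\log(J/\eta))$ queries. Its output satisfies $a\in\B(2)$, and there are $\hat a\in\B(2)$ and $\hat g\in\partial H(\hat a)$ such that
\[
\|a-\hat a\|\le2^{-J},\qquad\|\hat g\|\le\chi+\eta,\qquad\|a\|\le2(\chi+\eta).
\]
\end{lemma}
\begin{proof}
Let $\hat a_{j+1}=\prox_{2^{-j}H}(a_j)$ and $g_{j+1}=2^j(a_j-\hat a_{j+1})\in\partial H(\hat a_{j+1})$. By induction, Lemma \ref{inner} applies at each step and keeps all points in $\B(2)$. It also gives the query count. We have $\|g_1\|=\chi$, and \eqref{basic} yields
\[
\|g_{j+1}\|\le\|g_j\|+2^j\|a_j-\hat a_j\|\le\|g_j\|+2\nu.
\]
Thus $\|g_{j+1}\|\le\chi+2j\nu$ and $\|a_{j+1}-a_j\|\le2^{-j}(\|g_{j+1}\|+\nu)\le2^{-j}(\chi+\eta)$. Take $\hat a=\hat a_J$ and $\hat g=g_J$.
\end{proof}

\begin{theorem}\label{random}
Run Algorithm \ref{alg1} with $k=\lceil C_0\eta^{-2}\log(m+1)\rceil$, $t=\eta/n^2$ and $J=\lceil\log_2(2/(t\eta^2))\rceil$. It uses $\binom{k+p}p+\cO(\eta^{-1}\sqrt{\log m}\log^3(n/\eta))$ queries. Its output satisfies $\|u\|<3$ and $\|u\|\le2\chi+3\eta$, and some $g\in\partial H(u)$ satisfies
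\[
\|g\|\le\chi+6\eta+2\omega,\qquad\mbox{where }\E[\omega^2]\le\eta^2.
\]
\end{theorem}
\begin{proof}
The count follows from Remark \ref{slice} and Lemma \ref{approach}. The squared entries of $S$ sum to $n$, so $\|S\|\le\sqrt n$. Applying \eqref{basic} to $H(a+S\,\cdot)$ at the origin gives $\|w\|\le t\sqrt n$. Hence $\|u-a\|\le\eta/n$, which proves the bounds on $\|u\|$. By optimality, $w=-tS^Tg$ for some $g\in\partial H(u)$.

Take $\hat a,\hat g$ from Lemma \ref{approach}. We have $\|g-\hat g\|\le2$ and $\|a-\hat a\|\le t\eta^2/2$, so monotonicity of $\partial H$ gives
\[
0\le\ip{g-\hat g}{Sw+a-\hat a}\le-t\ip{S^Tg-S^T\hat g}{S^Tg}+t\eta^2.
\]
Therefore $\|S^Tg\|^2\le\|S^T\hat g\|\|S^Tg\|+\eta^2$, and so $\|S^Tg\|\le\|S^T\hat g\|+\eta$.

Let $K$ be the convex hull of $\nabla\psi_0(a),\dots,\nabla\psi_m(a)$. It is fixed before $S$ is drawn, so the variable $\omega$ of Lemma \ref{dev} satisfies $\E[\omega^2]\le\eta^2$. Both $u$ and $\hat a$ are within $\eta/n$ of $a$, so both $g$ and $\hat g$ are within $\eta/n$ of $K$. For $v\in\{g,\hat g\}$ it follows that
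\[
\big|\|S^Tv\|-\|v\|\big|\le\omega+(\sqrt n+1)\eta/n\le\omega+2\eta.
\]
We conclude that $\|g\|\le\|\hat g\|+2\omega+5\eta\le\chi+6\eta+2\omega$.
\end{proof}

\subsection{A Deterministic Method}
We now grow the slice by the part of each subgradient that lies outside it. Minimization takes place on a small disc, whose center moves in a balanced way. If the outside parts stayed large, the minimum value on the disc would rise by more than the balancing allows.

\begin{algorithm}[htbp]
\caption{Rounding on a growing slice}\label{alg2}
{\bf input:} $\eta\in(0,1/4]$; put $b=\sqrt{2\log(2m+4)}$, $h=\lceil6b/\eta\rceil$, $T=4h^2(h+1)$, $\sigma=\eta/T$, $\Lambda=\sigma h/2$;\\
obtain $a$ from step (1) of Algorithm \ref{alg1} with $J=\lceil\log_2(6/\sigma)\rceil$; set $V_0=\{0\}$ and $\bar w_0=0$;\\
{\bf for} $j=0,\dots,T-1$ {\bf do}\\
(1) minimize $H(a+w)$ over $W_j=\{w\in V_j:\|w-\bar w_j\|\le\Lambda\}$, with minimizer $w_j$ and value $\Phi_j$;\\
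(2) find $g_j\in\partial H(a+w_j)$ such that $\ip{g_j}{w-w_j}\ge0$ for all $w\in W_j$;\\
(3) set $\gamma_j=\|g_j-\Pi_{V_j}g_j\|$; if $\gamma_j=0$, leave the loop;\\
(4) set $v_j=(g_j-\Pi_{V_j}g_j)/\gamma_j$ and $V_{j+1}=V_j+\R v_j$, and query the slice $a+V_{j+1}$;\\
(5) choose $\theta_j$ by Lemma \ref{signs} for $c_j=(\ip{\nabla\psi_0(a)}{v_j},\dots,\ip{\nabla\psi_m(a)}{v_j},T^{-1/2})$;\\
(6) set $\bar w_{j+1}=\bar w_j+\sigma\theta_jv_j$;\\
{\bf end for}\\
{\bf Output:} $u=a+w_j$ for an index $j$ with the smallest $\gamma_j$.
\end{algorithm}

\begin{theorem}\label{determ}
Algorithm \ref{alg2} uses $\cO((\eta^{-2}\log m)^{3p/2})$ queries. Its output satisfies $\|u\|<3$ and $\|u\|\le2\chi+3\eta$, and some $g\in\partial H(u)$ satisfies $\|g\|\le2\chi+3\eta$.
\end{theorem}
\begin{proof}
The $v_j$ are orthonormal, so every point of $W_j$ has norm at most $\sigma\sqrt T+\Lambda\le\sigma T=\eta$. This gives the bounds on $\|u\|$, and $g_j$ exists by the optimality condition for step (1).

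The condition in step (2) involves only derivatives along $V_j$. So the convex weights defining $g_j$ can be found from the slice, and one query then returns $g_j$. The vector $c_j$ is also determined by the slice. Computing $a$ takes $\cO(h\log^3h)=\cO(T)$ queries. The total is $\binom{T+p}p+\cO(T)$, as claimed.

By Bessel's inequality, Lemma \ref{signs} applies with $m'=m+2$. It gives $|\ip{\nabla\psi_i(a)}{\bar w_j}|\le\sigma b$ for all $i,j$. Since $\|\bar w_j\|^2\le\sigma^2T\le\sigma$, smoothness yields
\[
\Phi_j\le H(a+\bar w_j)\le H(a)+\sigma b+\sigma/2.
\]
Take $\hat a,\hat g$ from Lemma \ref{approach}, so that $\|a-\hat a\|\le\sigma/6$. Then $\hat g$ is within $\sigma/6$ of the convex hull of the $\nabla\psi_i(a)$, whence $\ip{\hat g}{\bar w_j}\ge-\sigma b-\sigma/6$. Consequently,
\[
\Phi_j\ge H(\hat a)+\ip{\hat g}{a-\hat a+w_j}\ge H(a)-\sigma b-\sigma/2-\Lambda\|\hat g\|.
\]
Put $\delta=\eta+\|\hat g\|$. Since $2\sigma b+\sigma\le3\sigma b\le\Lambda\eta$,
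\begin{align}\label{range}
\mbox{all the numbers $\Phi_j$ and $H(a+\bar w_j)$ lie in one interval of length }\Lambda\delta.
\end{align}

We first bound the part of $g_j$ inside the slice. The point $w_j$ minimizes $\ip{g_j}\cdot$ over the disc $W_j$, so
\begin{align}\label{inside}
\Lambda\|\Pi_{V_j}g_j\|=\ip{g_j}{\bar w_j-w_j}\le H(a+\bar w_j)-\Phi_j\le\Lambda\delta.
\end{align}

Next we show that $\gamma\triangleq\min_j\gamma_j\le\delta$. We may assume that the loop runs to the end. For $j<l$ we have $\Pi_{V_j}\bar w_l=\bar w_j$, and hence $\Pi_{V_j}w_l\in W_j$. Convexity and step (2) give
\begin{align}\label{rise}
\Phi_l-\Phi_j\ge\ip{g_j}{w_l-w_j}=\ip{g_j}{\Pi_{V_j}w_l-w_j}+\gamma_j\ip{v_j}{w_l}\ge\gamma_j\big(\sigma\theta_j+\ip{v_j}{w_l-\bar w_l}\big).
\end{align}
The last coordinate of $c_j$ ensures that $|\sum_j\theta_j|\le b\sqrt T\le T/2$. So at least $T/4=h^2(h+1)$ indices have $\theta_j=1$. Split the first $h^2(h+1)$ of them into consecutive groups $I_0,\dots,I_h$ of size $h^2$.

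Let $l\in I_{i+1}$. By Bessel's inequality, some $j\in I_i$ has $|\ip{v_j}{w_l-\bar w_l}|\le\Lambda/h=\sigma/2$. For this $j$, \eqref{rise} gives $\Phi_l\ge\Phi_j+\gamma\sigma/2$. Descending from $I_h$ to $I_0$, we find two values of $\Phi$ that differ by at least $h\gamma\sigma/2=\Lambda\gamma$. By \eqref{range}, $\gamma\le\delta$.

Together with \eqref{inside}, this shows that the output index satisfies $\|g_j\|\le\sqrt2\,\delta\le\sqrt2(\chi+2\eta)$.
\end{proof}

\subsection{Constrained Optimization}\label{con}
We pass to \eqref{p0} through an exact penalty. Put
\[
\rho=8GD/s,\qquad\Gamma=G+\rho M+\rho\beta D+2LD,\qquad\lambda=D/\Gamma\le1/(2L).
\]
For $z\in\Theta$ and $c\in\B(G)$, let $H_{z,c}$ be the function $H$ with pieces
\[
\psi_i(u)=\frac{D\ip cu+\rho\,\phi_i(z+Du)}{\Gamma D},\qquad i=0,\dots,m,\qquad\phi_0\equiv0.
\]
These pieces satisfy the hypotheses at the start of Section \ref{conv}.

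\begin{lemma}\label{penalty}
Let $H=H_{z,c}$.
\begin{itemize}
\item[(a)] $z+D\prox_H(0)=\Pi_\Theta(z-\lambda c)$.
\item[(b)] Let $\|u\|<3$ and $g\in\partial H(u)$. Put $\bar x=z+Du$ if this point is feasible, and $\bar x=z$ otherwise. Then $R(\bar x)\le\Gamma(\|g\|+\|u\|)+\|c-\nabla f(z)\|$.
\end{itemize}
\end{lemma}
\begin{proof}
By convexity, for $x\in x^\circ+\B(4D)$ and $i\ge1$,
\begin{align}\label{slater}
\phi_i(x)\ge0\ \Longrightarrow\ \ip{\nabla\phi_i(x)}{x-x^\circ}\ge s.
\end{align}

(a) Let $\hat z=\Pi_\Theta(z-\lambda c)$ and $v=(z-\lambda c-\hat z)/\lambda\in N_\Theta(\hat z)$. Since $z\in\Theta$, we have $\|v\|\le\|c\|\le G$. Write $v=\sum_iy_i\nabla\phi_i(\hat z)$ with $y\ge0$ supported on the active constraints. Then \eqref{slater} gives $\sum_iy_i\le GD/s\le\rho$. With $\hat u=(\hat z-z)/D$, it follows that $-\hat u=(c+v)/\Gamma\in\partial H(\hat u)$. This means that $\hat u=\prox_H(0)$.

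(b) Let $x=z+Du$. If $x\in\Theta$, the maximal pieces are those with $\phi_i(x)=0$. Thus $\Gamma g\in c+N_\Theta(x)$, and $R(x)\le\Gamma\|g\|+\|c-\nabla f(z)\|+LD\|u\|$. If $x\notin\Theta$, every maximal piece has $\phi_i(x)>0$. Then \eqref{slater} gives $\Gamma\|g\|\ge\rho s/(4D)-G=G\ge R(z)$.
\end{proof}

A \emph{batch estimate} at $z$ is the average of $\lceil\eta^{-2}\rceil$ fresh sample gradients, projected onto $\B(G)$. Its mean square error is at most $\tau^2\eta^2$. To \emph{round} $z$, we draw a batch estimate $c$, run Algorithm \ref{alg1} or \ref{alg2} on $H_{z,c}$, and return the point $\bar x$ of Lemma \ref{penalty}(b). Define
\[
e(z)\triangleq\|z-\Pi_\Theta(z-\lambda\nabla f(z))\|.
\]
This quantity is nondecreasing in the stepsize, so it is bounded by the measure in \cite{BJ}, which uses the stepsize $1/(2L)$.

\begin{theorem}\label{round}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Let $z\in\Theta$, $\epsilon\in(0,1/16]$ and $\eta=\sqrt\epsilon$. Rounding $z$ uses $\lceil1/\epsilon\rceil$ sample gradients and returns $\bar x\in\Theta$ with
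\[
\E[R(\bar x)^2]=\cO\big(e(z)^2+\epsilon\big).
\]
With Algorithm \ref{alg1}, the number of constraint queries is
\begin{align}\label{cost}
\cO\Big((\epsilon^{-1}\log m)^p+\epsilon^{-1/2}\sqrt{\log m}\,\log^3(n/\epsilon)\Big).
\end{align}
With Algorithm \ref{alg2}, it is $\cO((\epsilon^{-1}\log m)^{3p/2})$.
\end{theorem}
\begin{proof}
Put $\xi=c-\nabla f(z)$. By Lemma \ref{penalty}(a), $D\chi\le e(z)+\lambda\|\xi\|$. Lemma \ref{penalty}(b) and Theorem \ref{random} or \ref{determ} give $R(\bar x)\le\Gamma(4\chi+9\eta+2\omega)+\|\xi\|$, where $\omega=0$ for Algorithm \ref{alg2}. Now square and take expectations.
\end{proof}

The input $z$ may be the output of IPAG. To keep the total count self-contained and explicit in $m$, Algorithm \ref{alg3} instead uses plain projected gradient steps, with the feasibility restoration of \cite{BJ}.

\begin{algorithm}[htbp]
\caption{Inexact projected gradient method with rounding}\label{alg3}
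{\bf input:} $\eta\in(0,1/4]$; put $z_0=x^\circ$ and $N=\lceil\eta^{-2}\rceil$;\\
{\bf for} $j=0,\dots,N-1$ {\bf do}\\
(1) draw a batch estimate $c_j$ at $z_j$;\\
(2) compute $u\approx\prox_{H_{z_j,c_j}}(0)$ by $\mathcal M$ with $\nu=\eta$, and set $x=z_j+Du$;\\
(3) set $\kappa=\max_i\frac{[\phi_i(x)]_+}{[\phi_i(x)]_++s}$ and $z_{j+1}=\kappa x^\circ+(1-\kappa)x$;\\
{\bf end for}\\
{\bf Output:} the rounding $\bar x$ of $z_j$ by Algorithm \ref{alg1}, where $j$ is uniform on $\{0,\dots,N-1\}$.
\end{algorithm}

\begin{corollary}\label{total}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $\eta$ be a sufficiently small constant multiple of $\sqrt\epsilon$. Algorithm \ref{alg3} returns $\bar x$ with $\E[R(\bar x)^2]\le\epsilon$. It uses $\cO(\epsilon^{-2})$ sample gradients, all at feasible points. The number of constraint queries is \eqref{cost} plus $\cO(\epsilon^{-3/2}\sqrt{\log m}\log(1/\epsilon))$.
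\end{corollary}
\begin{proof}
By convexity, $\phi_i(z_{j+1})\le-\kappa s+(1-\kappa)[\phi_i(x)]_+\le0$, so the iterates are feasible. Let $\hat z_0=z_0$ and $\hat z_{j+1}=\Pi_\Theta(z_j-\lambda c_j)$. Lemmas \ref{inner} and \ref{penalty}(a) give $\|x-\hat z_{j+1}\|\le D\eta$, so $\kappa\le MD\eta/s$. Hence $\|z_j-\hat z_j\|\le\delta\triangleq D\eta(1+2MD/s)$ for all $j$.

Put $\Delta_j=\hat z_{j+1}-\hat z_j$ and $\xi_j=c_j-\nabla f(z_j)$. The projection inequality, tested at $\hat z_j$, gives $\lambda\ip{c_j}{\Delta_j}\le-\|\Delta_j\|^2+\delta\|\Delta_j\|$. By smoothness and $L\le1/(2\lambda)$,
\[
f(\hat z_{j+1})-f(\hat z_j)\le-\tfrac3{4\lambda}\|\Delta_j\|^2+\big(\|\xi_j\|+\tfrac{2\delta}\lambda\big)\|\Delta_j\|\le-\tfrac1{2\lambda}\|\Delta_j\|^2+\lambda\big(\|\xi_j\|+\tfrac{2\delta}\lambda\big)^2.
\]
Since $f$ varies by at most $2GD$ on $\Theta$, summing gives $\frac1N\sum_j\E\|\Delta_j\|^2=\cO(\eta^2)$. Moreover, $e(z_j)\le\|\Delta_j\|+\delta+\lambda\|\xi_j\|$. So the selected iterate has $\E[e(z_j)^2]=\cO(\eta^2)$, and Theorem \ref{round} applies. The loop makes $N$ calls to $\mathcal M$, which gives the additional queries.
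\end{proof}

\section{LOWER BOUND}\label{low}
We construct instances in which only one point has a small residual, and that point encodes the root of a system of $d$ polynomial equations. We first bound the information needed to compute such a root exactly. Let $E$ be the space of polynomial maps $q:\R^d\to\R^d$ of degree at most $p$, equipped with any inner product. We write $q'$ for the Jacobian and put $d'=\lfloor d/2\rfloor$. Algorithms are assumed to be measurable.

\begin{lemma}\label{root}
Let $U\subset E$ be open and convex. Let $r:U\to\R^d$ be real analytic, with $q(r(q))=0$ and $q'(r(q))$ invertible for all $q\in U$. Consider a randomized algorithm that evaluates $N<(d-d')\binom{d'+p}p$ adaptively chosen linear functionals of $q$. For almost every $q\in U$, it outputs $r(q)$ with probability zero.
\end{lemma}
\begin{proof}
By Fubini's theorem we may fix the random seed. Since $N<\dim E$, we may assume that the functionals are orthonormal, as this loses no information. Let $q$ be standard Gaussian in $E$, with the algorithm extended arbitrarily to all answer sequences. It suffices to show that the event ``$q\in U$ and the output is $r(q)$'' has probability zero.

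Let $E_j$ be the common kernel of the first $j$ functionals. Given the first $j$ answers, $q$ has a Gaussian density on the affine space $F_j=q+E_j$. For $v\in\R^d$, put $E_j(v)=\{h(v):h\in E_j\}\subset\R^d$. The derivative of $r$ at $q$ in the direction $h$ is $-q'(r(q))^{-1}h(r(q))$. Hence the restriction of $r$ to $F_j\cap U$ has rank
\[
\operatorname{rk}_j(q)=\dim E_j(r(q))
\]
at $q$. The set $F_j\cap U$ is connected and open in $F_j$, and a nonzero analytic function on it vanishes only on a null set. Applying this to the minors of the derivative, and to $r$ minus the output, we find that almost surely on $\{q\in U\}$:
\begin{itemize}
\item[(i)] for every $j\le N$, $\operatorname{rk}_j(q)$ is the maximum of $\operatorname{rk}_j$ over $F_j\cap U$;
\item[(ii)] if the output is $r(q)$, then $r$ is constant on $F_N\cap U$, so $\operatorname{rk}_N(q)=0$.
\end{itemize}
Suppose that (i) and (ii) hold at $q$ and that the output is correct. We have $\operatorname{rk}_0(q)=d$, and the rank drops by at most one at each step. So $\operatorname{rk}_j(q)=d'$ for some $j\le N$. We show that $j$ must be large.

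Let $Z=E_j(r(q))^\perp$, which has dimension $d-d'$. Choose $h_1,\dots,h_{d'}\in E_j$ whose values at $r(q)$ form a basis of $E_j(r(q))$. For $\tilde q\in F_j$ near $q$, their values at $r(\tilde q)$ remain independent and span a complement of $Z$. By (i), they span all of $E_j(r(\tilde q))$. Thus
\begin{align}\label{trans}
E_j(r(\tilde q))\cap Z=\{0\}\qquad\mbox{for all $\tilde q\in F_j$ near }q.
\end{align}
Since the rank is $d'$, there is a linear map $\pi:\R^d\to\R^{d'}$ such that $\pi\circ r$, restricted to $F_j$, is a submersion at $q$. Let $E'\subset E$ consist of the maps $P\circ\pi$, where $P:\R^{d'}\to Z$ is a polynomial of degree at most $p$.

If $P\circ\pi\in E_j$, then \eqref{trans} gives $P(\pi r(\tilde q))=0$ for all $\tilde q\in F_j$ near $q$. These arguments fill an open subset of $\R^{d'}$, so $P=0$. Therefore $E'\cap E_j=\{0\}$, and
\[
N\ge j=\operatorname{codim}E_j\ge\dim E'=(d-d')\binom{d'+p}p.
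\]
This contradicts the bound on $N$.
\end{proof}

\begin{theorem}\label{lower}
Let $p\ge1$, $\epsilon\in(0,1/200]$ and $m\ge\epsilon^{-2}$. There are an integer $d$ with
\[
\frac{\log_5m}{800\epsilon}\le d\le\frac{\log_5m}{200\epsilon}
\]
and a family of instances of \eqref{p0} in dimension $n=d+1$ with the following properties.
\begin{itemize}
\item[(a)] The objective is linear and known. Assumptions \ref{a1} and \ref{a2} hold, and the constants of Assumption \ref{a1} are absolute.
\item[(b)] Any randomized algorithm that makes fewer than $\frac14\binom{\lfloor d/2\rfloor+p}p$ constraint queries has, on some instance, an output with $R^2\ge2\epsilon$ almost surely.
\item[(c)] For any prescribed $\delta>0$, the family can be chosen so that one known point is feasible and within $\delta$ of the minimizer in every instance.
\end{itemize}
\end{theorem}
\begin{proof}
Put $d_1=\lfloor1/(200\epsilon)\rfloor$, $d_2=\lfloor\log_5((m-1)/d_1)\rfloor$ and $d=d_1d_2$. Since $(m-1)/d_1\ge100\sqrt m$, we have $\frac12\log_5m\le d_2\le\log_5m$. This gives the bounds on $d$.

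Split $\R^d$ into $d_1$ blocks of dimension $d_2$. In each block, take a $1/2$-net of the unit sphere with at most $5^{d_2}$ points. The union $W$ of these nets has at most $m-1$ points. By considering the largest block of $v$, we get
\begin{align}\label{net}
\max_{w\in W}\ip wv\ge\alpha\|v\|\quad\mbox{for all }v\in\R^d,\qquad\alpha\triangleq\frac1{2\sqrt{d_1}}.
\end{align}

Let $\vartheta=0$ if $p=1$, and $\vartheta=\alpha/4$ otherwise. Let $U\subset E$ be an open ball around the identity map, so small that every $q\in U$ satisfies $\|q(0)\|\le1/4$ and, on $\B(12)$,
\[
\|q'-I\|\le1/2,\qquad\|\nabla^2\ip wq\|\le\vartheta\quad\mbox{for all }w\in W.
\]
The map $v\mapsto v-q(v)$ is a contraction of $\B(1/2)$ into itself. So $q$ has a root $r=r(q)\in\B(1/2)$, and $\|q(v)\|\ge\|v-r\|/2$ on $\B(12)$. By the implicit function theorem, $r$ is analytic on $U$.

With $x=(v,t)\in\R^d\times\R$, consider
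\[
\min\ t\quad\mbox{s.t.}\quad\|x\|^2-4\le0,\qquad\ip w{q(v)}+\vartheta\|v\|^2-t\le0\quad(w\in W).
\]
The ball constraint is given explicitly, and we repeat constraints so that there are exactly $m$. Part (a) holds with $x^\circ=(0,1)$, $s=3/4$, $D=3$, $M=26$, $\beta=2$ and $G=L=\tau=1$.

The point $x^*=(r,t^*)$ with $t^*=\vartheta\|r\|^2$ is feasible. We have $\|v\|^2-\|r\|^2\ge2\ip r{v-r}\ge-\|v-r\|$. So by \eqref{net}, every feasible $x=(v,t)$ satisfies
\[
t-t^*\ge(\alpha/2-\vartheta)\|v-r\|\ge\tfrac\alpha4\|v-r\|,\qquad\mbox{and hence}\qquad t-t^*\ge\tfrac\alpha5\|x-x^*\|.
\]
For any $g\in\nabla f(x)+N_\Theta(x)$, we have $\ip g{x-x^*}\ge t-t^*$. Therefore
\[
R(x)^2\ge\alpha^2/25=1/(100d_1)\ge2\epsilon\qquad\mbox{for every }x\ne x^*.
\]

A constraint query at $(x,y)$ is determined by $q(v)$ and $q'(v)^T\sum_wy_ww$. These are $2d$ linear functionals of $q$. An algorithm as in (b) thus evaluates fewer than $\frac d2\binom{d'+p}p\le(d-d')\binom{d'+p}p$ functionals. By Lemma \ref{root}, for almost every $q\in U$ it misses $x^*$ almost surely. This proves (b).

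For (c), assume $\delta\le1$ and shrink $U$ so that $\|q(0)\|\le\delta/4$. Then $\|r\|\le\delta/2$, and the point $(0,\delta/4)$ is feasible and within $\delta$ of the minimizer $x^*$.
\end{proof}

\begin{corollary}\label{tight}
Let $\epsilon\le1/200$ and $m\ge\epsilon^{-2}$, and fix the constants of Assumption \ref{a1} as in Theorem \ref{lower}. Consider instances with $\log n=\cO((\epsilon^{-1}\log m)^{1/6})$.
\begin{itemize}
\item[(a)] For each fixed $p\ge1$, the optimal number of constraint queries for reaching $\E[R^2]\le\epsilon$, from a given feasible $z$ with $e(z)^2$ at most a small constant times $\epsilon$, is of order $(\epsilon^{-1}\log m)^p$.
\item[(b)] For each fixed $p\ge2$, the same order is optimal when only $x^\circ$ is given.
\item[(c)] Without Assumption \ref{a2}, no finite number of queries suffices.
\end{itemize}
\end{corollary}
\begin{proof}
The instances of Theorem \ref{lower} satisfy the condition on $n$, and $\binom{d'+p}p\ge(d')^p/p!$. Since $e$ is $(2+\lambda L)$-Lipschitz and vanishes at the minimizer, Theorem \ref{lower}(c) supplies the starting point for (a). Under the condition on $n$, the first term of \eqref{cost} dominates the second. For $p\ge2$, it also dominates the additional term in Corollary \ref{total}. This proves (a) and (b). For (c), let $p\to\infty$ in Theorem \ref{lower}, whose dimension and constants do not depend on $p$.
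\end{proof}

\begin{remark}
Our bounds count queries, and the problems on the slices are solved exactly. In Algorithm \ref{alg1}, this is a convex quadratic program in $k+1$ variables when all constraints are affine, and a convex quadratically constrained program when they are quadratic. The constants of Assumption \ref{a1} may themselves grow with $n$ for particular sets, such as a box. We leave open whether a deterministic method can attain the exponent $p$ in place of $3p/2$. For $p=1$, we have determined the cost of rounding, but not the optimal cost of the phase that precedes it.
\end{remark}

\end{document}
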